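\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\SLP}{\textsc{SuccLP}}
\newcommand{\Pos}{\textsc{PosSLP}}
\newcommand{\BEP}{\mathrm{BEP}}
\newcommand{\Imp}{\operatorname{Imp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{Bilevel equilibrium problems with polynomial data\\
are equivalent to succinct linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
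\maketitle

\begin{abstract}
We determine the complexity of locating a solution of a monotone bilevel equilibrium problem on a polytope, when both levels are given by polynomial operators of fixed degree $d\ge3$. The problem is polynomial-time equivalent to linear programming with coefficients given by arithmetic circuits. The upper bound needs no cocoercivity, strong monotonicity or geometric condition. It comes from a rescaled forward-backward-forward method whose cost is polynomial in the dimension and in the double logarithms of the penalty and the inverse accuracy. The lower bound holds for a fixed accuracy and the upper-level saddle function $uv$. In particular, bilevel equilibrium is at least as hard as mean payoff games and as sign testing for arithmetic circuits.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $K\subset\R^n$ be a non-empty polytope, and let $A,B:\R^n\to\R^n$ be continuous monotone operators. Put $f(x,y)=\ip{Bx}{y-x}$ and $g(x,y)=\ip{Ax}{y-x}$, and let
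\[
S_f=\{x\in K: f(x,y)\ge0,\ \forall y\in K\}
\]
be the set of equilibria of $f$ in the sense of Blum and Oettli \cite{BO}. The bilevel equilibrium problem (BEP) is to
\begin{equation}\label{bep}
\text{find } x\in S_f \text{ such that } g(x,y)\ge0,\ \forall y\in S_f .
\end{equation}
Its solution set $S$ is non-empty, compact and convex. We study \eqref{bep} for polynomial $A$ and $B$. This covers all polynomial bifunctions that are monotone on $\R^n$, vanish on the diagonal and are convex in $y$, since such an $f$ has the same equilibria as $Bx=\nabla_yf(x,x)$.

Chadli et al.\ \cite{CCR} and Moudafi \cite{Mou} approached \eqref{bep} through the penalized bifunction $\beta f+g$ with $\beta\to\infty$. Bo\c t and Csetnek \cite{BC} combined penalization with Tseng's forward-backward-forward (FBF) method \cite{Tse}, under a summability condition on the Fitzpatrick function. Mittal et al.\ \cite{MGV}, whose paper is our starting point, proposed discrete and continuous FBF schemes for \eqref{bep}. Their aim was to drop cocoercivity and so to include bilinear saddle point problems. Their conditions on the step size $\lambda_n$ and the penalty $\beta_n$, namely $\limsup\lambda_n\beta_n<1/L$, $\liminf\lambda_n>0$ and $\beta_n\to\infty$, cannot hold together. The conflict points to a real difficulty: a large penalty is needed to reach $S$, and a large penalty forces short forward steps.

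The best available rates, due to Samadi and Yousefian \cite{SY}, Dvurechensky et al.\ \cite{DMSS} and Bo\c t et al.\ \cite{BCCH}, concern gap functions and residuals when both levels are merely monotone. They do not say when an iterate is near $S$. Zhang et al.\ \cite{ZCXZ} gave a black-box obstruction for bilevel minimization, but it does not apply to explicitly given data. For a single level, small gaps can be reached in polynomial time (see \cite{AFSZ}), and Slot et al.\ \cite{SSW} showed that the value of a convex polynomial program can be approximated in polynomial time. Etessami and Yannakakis \cite{EY} showed, for Nash equilibria, that approximating an actual solution can be a very different task from making a gap small. It is therefore natural to ask: \emph{how hard is it to compute a point near $S$?}

We answer this question for every fixed degree. Let \SLP\ be the feasibility problem for linear inequalities whose coefficients are given by arithmetic circuits. Our main result, Theorem~\ref{thm:main}, says that
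\begin{center}
\emph{for every $d\ge3$, approximating a solution of \eqref{bep} with operators of degree\\ at most $d$ is polynomial-time equivalent to \SLP.}
\end{center}
Thus a polynomial-time method for \eqref{bep}, even with error $1/2$, would solve mean payoff games and the problem \Pos\ of Allender et al.\ \cite{ABKM}. Conversely, a strongly polynomial algorithm for linear programming, as asked for in Smale's ninth problem \cite{Sma}, would make \eqref{bep} equivalent to \Pos. To our knowledge, neither direction of the equivalence was known.

Several ingredients have precedents. Our frames are barycentric spanners \cite{AK} of anisotropic balls like those of Bruna et al.\ \cite{BNW}. Doubly logarithmic dependence on the accuracy, in the presence of clustered zeros, goes back to Renegar's work on univariate polynomials \cite{Ren}. Long steps between critical scales appear in Vavasis and Ye \cite{VY}, and coordinatewise maxima over sets of small duality gap appear in Allamigeon et al.\ \cite{ADLNV}. The link between games and linear programs with huge coefficients is due to Schewe \cite{Sch} and Allamigeon et al.\ \cite{ABGJ}.

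Section~\ref{sec:prelim} fixes the model of computation and proves two estimates for monotone polynomial maps. Section~\ref{sec:fbf} solves monotone polynomial equations. Section~\ref{sec:red} adds constraints and the second level. Section~\ref{sec:app} proves the lower bound and the main theorem.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d$ is fixed, $n\ge2$, and logarithms have base $2$.

\begin{definition}
A \emph{program} is a list of integers $I_0=1,I_1,\dots,I_L$, specified by instructions $I_\ell=I_j+I_k$, $I_j-I_k$ or $I_jI_k$ with $j,k<\ell$.
\begin{enumerate}
\item[(i)] \Pos\ asks whether $I_L>0$.
\item[(ii)] \SLP\ asks whether the system $Gy\le h$, $y\ge0$ is solvable, where each entry of $G$ and $h$ is specified as a member of a given program.
\end{enumerate}
\end{definition}

\begin{definition}
An instance of $\BEP_d$ consists of linear inequalities describing $K$, polynomial maps $A,B$ of degree at most $d$ that are promised to be monotone on $\R^n$, and $\eps>0$. All data are rational and written in binary. The task is to output a rational point within distance $\eps$ of the element of least norm of $S$.
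\end{definition}

Our algorithms use the \emph{operations} $+,-,\times,/$, comparisons, and \emph{LP tests}. An LP test decides whether a system of linear inequalities with previously computed coefficients is solvable. As in \cite{ABKM}, every computed number can be stored as a quotient of two members of one growing program, with positive denominator. After clearing denominators, each comparison or LP test is an instance of \SLP. Hence polynomially many operations can be simulated in polynomial time with an oracle for \SLP. By repeated squaring and bisection, computing $2^j$, or computing $j=\lfloor\log a\rfloor$, takes $O(\log^2(2+|j|))$ operations.

The next lemma is quantifier elimination \cite[Theorem 14.16]{BPR}, followed by Cauchy's bound for the non-zero roots of an integer polynomial.

\begin{lemma}\label{lem:qe}
Let $Y\subset\R$ be defined by a first-order formula with a fixed number of quantifier blocks, $k$ variables, and integer polynomials of fixed degree whose coefficients have at most $b$ bits. If $Y$ contains an interval $(0,r)$ with $r>0$, then it contains $(0,2^{-b\,2^{\operatorname{poly}(k)}})$.
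\end{lemma}

The letter $C$ and the constants in $O(\cdot)$ depend only on $d$ and on constants fixed earlier. We write $a\lesssim b$ for $a\le n^Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. The norm of a polynomial or polynomial map is the Euclidean norm of its coefficients. An object is \emph{moderate} if its norm is $\lesssim1$. For a polynomial $p$ of degree at most $d+1$ and a moderate point $z$,
\begin{equation}\label{norms}
|p(z)|\lesssim\|p\|\lesssim\int_{[0,1]^n}|p| .
\end{equation}
For the second inequality, expand $p$ in products of Legendre polynomials. There are at most $(n+1)^{d+1}$ products, and each involves at most $d+1$ variables.

For a monotone polynomial map $B$ of degree at most $d$, set
\[
D(x,y)=\ip{Bx-By}{x-y}\ge0 .
\]

\begin{lemma}\label{lem:line}
If $D(x+rv,x)=\sum_{k=2}^{d+1}a_kr^k$, then $D(x+rv,x)\asymp\max_k|a_k||r|^k$ for all $r\in\R$.
\end{lemma}

\begin{proof}
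The polynomial $p(r)=\ip{B(x+rv)-Bx}{v}=\sum a_kr^{k-1}$ is nondecreasing and vanishes at $0$. Hence $|p(r)|=\max_{0\le s\le1}|p(sr)|$. Now use the equivalence of norms on univariate polynomials of degree at most $d$.
\end{proof}

Let $H(z)\succeq0$ be the symmetric part of the Jacobian $B'(z)$, and let $M$ be the skew part of $B'(0)$. We write
\begin{equation}\label{split}
Bz=q+Mz+Nz,\qquad q=B(0),\qquad Q=\int_{[0,1]^n}H(z)\,dz .
\end{equation}
The map $N$ is monotone and has the same $D$ and $H$ as $B$. The following lemma shows that $n$ values of $D$ control $N$, however large $q$ and $M$ may be.

\begin{lemma}\label{lem:norm}
Suppose that $D(e_i,0)\le1$ for $i=1,\dots,n$. Then $N$ is moderate, and for every moderate $y$ and every unit vector $v$,
\[
\ip{Qv}{v}^{d+1}\lesssim D(y+v,y)\lesssim\ip{Qv}{v}.
\]
\end{lemma}

\begin{proof}
We have $N(0)=0$, $N'(0)=H(0)$ and
\begin{equation}\label{second}
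\partial_j\partial_kN_i=\partial_jH_{ik}+\partial_kH_{ij}-\partial_iH_{jk}.
\end{equation}
Since $|H_{ij}|\le\tr H$, inequality \eqref{norms} gives $\|N\|\lesssim\tr Q$.

Put $\Delta(x,r)=\ip{N(x+rv)-N(x-rv)}{v}$, and let $r\ge2$. Apply monotonicity to the pairs $(y+w+v,\,y+rv)$ and $(y+w-v,\,y-rv)$, and to the same two pairs with $-w$ in place of $w$. The sum of the four inequalities is
\begin{multline*}
(r-1)\big[\Delta(y+w,1)+\Delta(y-w,1)-2\Delta(y,r)\big]\\
\le\ip{N(y+w+v)+N(y+w-v)-N(y-w+v)-N(y-w-v)}{w}.
\end{multline*}
Take $w=z-y$ with $z\in[0,1]^n$. The right side is $\lesssim\tr Q$, and $\Delta(y-w,1)\ge0$. By Lemma~\ref{lem:line},
\[
\ip{H(z)v}{v}\lesssim D(z+v,z)\le\Delta(z,1),\qquad \Delta(y,r)\lesssim r^dD(y+v,y).
\]
Integrating in $z$, we get
\begin{equation}\label{transfer}
\ip{Qv}{v}\lesssim r^dD(y+v,y)+r^{-1}\tr Q .
\end{equation}
Take $y=0$, sum over $v=e_1,\dots,e_n$, and choose $r=n^C$ large enough to absorb the last term. This gives $\tr Q\lesssim1$, so $N$ is moderate. If $\ip{Qv}{v}>0$, the choice $r=n^C/\ip{Qv}{v}$ in \eqref{transfer} gives the lower bound. The upper bound follows from $D(y+v,y)=\int_0^1\ip{H(y+sv)v}{v}\,ds$ and \eqref{norms}, applied to the non-negative polynomial $\ip{H(\cdot)v}{v}$.
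\end{proof}

\section{Forward-backward-forward method in rescaled coordinates}\label{sec:fbf}

Let $\Omega=2^{2^\nu}\ge n$, where $\nu$ is a positive integer. We call a polynomial map $B$ of degree at most $d$ \emph{$\Omega$-regular} if
\[
\|B\|\le\Omega\quad\text{and}\quad D(x,y)\ge\|x-y\|^2/\Omega,\ \forall x,y\in\R^n .
\]
An object is \emph{in range} if its norm is at most $\Omega^C$. A computation is \emph{efficient} if it takes $(n+\nu)^{O(1)}$ operations. Replacing $\Omega$ by a fixed power only adds a constant to $\nu$.

In this section $B$ is $\Omega$-regular, and we approximate its zero efficiently. No LP tests are needed here.

\subsection{Existence and computation of frames}

For $c\in\R^n$, $\tau>0$ and an invertible matrix $E$, consider the monotone map
\[
\hat Bz=\tau^{-1}E^TB(c+Ez),\qquad\text{for which}\qquad \hat D(z,y)=\tau^{-1}D(c+Ez,c+Ey).
\]
From now on $q,M,N,Q$ refer to the decomposition \eqref{split} of $\hat B$.

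\begin{definition}
The matrix $E$ is a \emph{frame} at $(c,\tau)$ if $\hat D(e_i,0)\le1$ for all $i$ and all diagonal entries of $Q^{-1}$ are at most $n^{C_0}$. The constant $C_0$ is fixed in the proof of Lemma~\ref{lem:frame}.
\end{definition}

In a frame, $N$ and $\hat D$ are moderate. By Lemmas~\ref{lem:line} and~\ref{lem:norm}, for moderate $y$ and \emph{arbitrary} $z$,
\begin{equation}\label{growth}
\min\{r^2,r^{d+1}\}\lesssim\hat D(z,y)\lesssim\max\{r^2,r^{d+1}\},\qquad r=\|z-y\|.
\end{equation}

\begin{lemma}\label{lem:frame}
If $c$, $\tau$ and $1/\tau$ are in range, then a frame at $(c,\tau)$ exists and can be computed efficiently from $B$, $c$ and $\tau$.
\end{lemma}

\begin{proof}
We keep the columns of $E$ in the set $\{v:D(c+v,c)\le\tau\}$, starting from $E=\Omega^{-C}I$. Let $\omega$ be the supremum of $|\det|$ over all matrices with columns in this set. Since $\omega\le(\Omega\tau)^{n/2}$, the potential $\psi=\log(\omega/|\det E|)\ge0$ starts at $O(n\log\Omega)$.

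Let $\gamma=(Q^{-1})_{jj}$ be the largest diagonal entry of $Q^{-1}$. If $\gamma\le n^{C_0}$, stop. Otherwise put $v=Q^{-1}e_j/\gamma$. Then $v_j=\|v\|_\infty=1$ and $\ip{Qv}{v}=1/\gamma$. Let $\rho$ be the largest power of two with $\rho^{2d+2}\le\gamma$. By Lemmas~\ref{lem:line} and~\ref{lem:norm},
\[
\hat D(\rho v,0)\lesssim\rho^{d+1}/\gamma\le\gamma^{-1/2}.
\]
Fix $C_0\ge1$ so large that $\rho\ge2$ and $\hat D(\rho v,0)\le1$. Replace the $j$th column of $E$ by $\rho Ev$. This multiplies $\det E$ by $\rho$.

Before the replacement, $Q\succeq(n\gamma)^{-1}I$. By the same two lemmas, every $z$ with $\hat D(z,0)\le1$ satisfies $\|z\|\le\gamma^C$. Hadamard's inequality gives $\psi\le Cn\log\gamma$, so $\psi=O(n\log\rho)$. Thus each replacement lowers $\psi$ by at least $\max\{1,\psi/(Cn)\}$, and there are $O(n(\nu+\log n))$ replacements.
\end{proof}

\subsection{Convergence of the method}

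Let $x^*$ be the zero of $B$. Then $\|x^*\|\le\Omega^2$ and $D(0,x^*)\le\Omega^3$. In a frame at $(c,\tau)$, put
\[
z^*=E^{-1}(x^*-c),\qquad F=(I+M)^{-1}\hat B .
\]

\begin{lemma}\label{lem:res}
\begin{enumerate}
\item[(i)] If $D(c,x^*)\le\tau$, then $z^*$ is moderate. If $z^*$ is moderate, then so is $F$.
\item[(ii)] If $z$ and $F(z)$ are moderate, then $\|z-z^*\|\lesssim\|F(z)\|^{1/d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first claim follows from \eqref{growth}. For the second, write $\hat Bz=M(z-z^*)+Nz-Nz^*$. Since $M$ is skew, $(I+M)^{-1}$ and $(I+M)^{-1}M$ have operator norm at most $1$.

(ii) The point $y=z-F(z)$ is moderate, and $\hat By=F(z)+Ny-Nz$. Hence $\|\hat By\|\lesssim\|F(z)\|$. With $r=\|y-z^*\|$, we have $\hat D(z^*,y)\le r\|\hat By\|$. So \eqref{growth} gives $\min\{r,r^d\}\lesssim\|F(z)\|$, and the claim follows.
\end{proof}

For an integer $t$, we say that $c$ is \emph{accepted at level $t$} if $\|F(0)\|\le n^{C_1}$ in the frame at $(c,2^{-t})$ computed by Lemma~\ref{lem:frame}. By Lemma~\ref{lem:res} and \eqref{growth}, we can fix $C_1$ so that
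\begin{equation}\label{accept}
D(c,x^*)\le2^{-t}\ \Longrightarrow\ c\text{ is accepted at level }t\ \Longrightarrow\ \|z^*\|\le R\ \text{ and }\ D(c,x^*)\lesssim2^{-t},
\end{equation}
where $R=n^C$. Let $L=n^C$ be a Lipschitz constant of $N$ on the ball $\|z\|\le3R$, valid in every frame, and put $\lambda=1/L$. Fix an integer $T=C\log\Omega\ge3\log\Omega$ such that acceptance at level $T$ implies $D(c,x^*)\le\Omega^{-3}$.

FBF iterations will gain one level at a time. To gain many levels at once, we look for an approximate scaling symmetry of the equation and move to its centre. An affine vector field $X(z)=Wz+b$ acts on polynomials by $Xp=\ip{\nabla p}{X}$, and on $\hat D$ by
\[
X\hat D(z,y)=\ip{\nabla_z\hat D(z,y)}{X(z)}+\ip{\nabla_y\hat D(z,y)}{X(y)} .
\]
Let $\mathcal F$ be the span of the components of $\hat B$. It has dimension $n$, because $\hat B'(0)$ is invertible. Apply Gram--Schmidt and divide each resulting polynomial by its coefficient of largest modulus. This gives an orthogonal basis $P=(P_1,\dots,P_n)$ of $\mathcal F$ with $\|P_j\|\asymp1$. Define
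\[
\mathcal E(X)^2=\|X\hat D-\hat D\|^2+\sum_{j=1}^n\dist(XP_j,\mathcal F)^2 .
\]
This is a convex quadratic function of $(W,b)$.

\begin{algorithm}[ht]
\caption{Rescaled FBF method for $Bx=0$}\label{alg:eq}
\textbf{Initialization}: Take $c=0$ and $t=-3\log\Omega$.

\textbf{Step 1}: Compute the frame $E$ at $(c,2^{-t})$. Starting from $z_0=0$, set, for $0\le k<LR^2$,
\[
y_k=(I+\lambda M)^{-1}\big(z_k-\lambda(q+Nz_k)\big),\qquad z_{k+1}=y_k+\lambda(Nz_k-Ny_k).
\]
Each point $c+Ey_k$ is a candidate.

\textbf{Step 2}: For each $\theta=2^{-2^j}$ with $1\le2^j\le T$, find the affine field $X$ minimizing $\mathcal E(X)^2+\theta^2\|X\|^2$. If $X$ has a unique zero $z'$, then $c+Ez'$ is a candidate.

\textbf{Step 3}: Keep the candidates $c'$ that satisfy $\|c'\|\le2\Omega^2$ and are accepted at level $t$. For each of them, find by bisection an integer $t'\in[t,T]$ such that $c'$ is accepted at level $t'$, and either $t'=T$ or $c'$ is not accepted at level $t'+1$. Replace $(c,t)$ by a pair $(c',t')$ with largest $t'$. If $t=T$, return $c$. Otherwise go to Step 1.
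\end{algorithm}

The next lemma shows that approximate symmetries exist away from a few critical levels. Put $m=(d+1)!$. The letter $\Lambda$ denotes a quantity of the form $n^{Cn}$, which may change from line to line.

\begin{lemma}\label{lem:sym}
There is a set $\mathcal T\subset[-T,T]$ of $O(n^3)$ points, containing $\pm T$, with the following property. Let $t\in[-T,T]$ and $\sigma=\dist(t,\mathcal T)$. In every frame at $(c,2^{-t})$ for which $z^*$ is moderate, there is an affine field $X_0$ with $\|X_0\|\le\Lambda$ and $\mathcal E(X_0)\le\Lambda2^{-\sigma/m}$.
\end{lemma}

\begin{proof}
\emph{A few bases serve all levels.} Write $D(x^*+rv,x^*)=\sum_ka_k(v)r^k$ and define
\[
|v|_t=\max_{2\le k\le d+1}\big(2^t|a_k(v)|\big)^{1/k}.
\]
This is homogeneous of degree one in $v$. For $v\ne0$, the function $t\mapsto\log|v|_t$ is convex and piecewise affine, with slopes among $1/2,\dots,1/(d+1)$. If $E$ is a frame as in the statement, then Lemma~\ref{lem:line} and \eqref{growth} give $|Ez|_t\asymp\|z\|$. Such a frame exists for every $t\in[-T,T]$, since we may take $c=x^*$.

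For a basis $V=(v_1,\dots,v_n)$, let
\[
\Phi_V(t)=\sum_i\log|v_i|_t-\log|\det V|,\qquad \Phi=\inf_V\Phi_V .
\]
Each $\Phi_V$ is convex, with slopes in $m^{-1}\Z\cap[n/(d+1),n/2]$. Moreover,
\begin{equation}\label{hadamard}
\Phi_V(t)=-\log|\det E|+\log\frac{\prod_i\|E^{-1}v_i\|}{|\det(E^{-1}V)|}+O(n\log n).
\end{equation}
The middle term is non-negative, and it vanishes when the vectors $E^{-1}v_i$ are orthogonal. So $\Phi$ is finite and Lipschitz. Two scalar products have a common orthogonal basis. Hence, for any two levels, some $V$ satisfies $\Phi_V\le\Phi+\Gamma$ at both, where $\Gamma=Cn\log n$.

For $j=0,\dots,mn$, let $t_j$ minimize $\Phi(t)-jt/m$ on $[-T,T]$. Then $-T=t_0\le\dots\le t_{mn}=T$. Choose $V$ as above for the levels $t_j$ and $t_{j+1}$, and let $t$ lie between them. If the right slope of $\Phi_V$ at $t$ is at most $j/m$, then
\[
\Phi_V(t)\le\Phi(t_j)+\Gamma+\tfrac jm(t-t_j)\le\Phi(t)+\Gamma .
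\]
Otherwise this slope is at least $(j+1)/m$, and comparison with $t_{j+1}$ gives the same bound. Thus $\Phi_V\le\Phi+\Gamma$ on all of $[t_j,t_{j+1}]$.

Let $V_t$ be the matrix with columns $v_i/|v_i|_t$. For a frame $E$ as in the statement, the columns of $Z=E^{-1}V_t$ have norm $\asymp1$, and $|\det Z|\ge1/\Lambda$ by \eqref{hadamard}. So $Z$ is moderate and $\|Z^{-1}\|\le\Lambda$.

\emph{Definition of $\mathcal T$.} Cut $[t_j,t_{j+1}]$ into $O(n)$ intervals on which every $\log|v_i|_t$ is affine, say with slope $w_i\in m^{-1}\Z$. On such an interval, use the coordinates $u$ given by $x=x^*+V_tu$. Let $Y_t$ be the coefficient matrix of $B(x^*+V_tu)$, with $n$ rows and one column for each monomial $u^\alpha$. That column is a constant vector times $2^{-t\ip w\alpha}$. Hence the logarithm of the modulus of each non-zero $n\times n$ minor is affine in $t$, with slope in $m^{-1}\Z\cap[-nd,0]$. We can therefore cut again, into $O(n)$ intervals, so that on each of them one fixed minor has largest modulus. Let $\mathcal T$ consist of the endpoints of all the resulting intervals.

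\emph{The symmetry.} Fix one of these intervals and let $X_0=\sum_iw_iu_i\partial_{u_i}$. We use the following observation. If a function $t\mapsto a2^{kt/m}$, with $k\in\Z\setminus\{0\}$, is moderate throughout the interval, then its modulus at $t$ is $\lesssim2^{-\sigma/m}$.

The polynomial $D_t(u,u')=2^tD(x^*+V_tu,x^*+V_tu')$ equals $\hat D(z^*+Zu,z^*+Zu')$, so it is moderate for every $t$ in the interval. Its coefficient at $u^\alpha u'^{\alpha'}$ is a constant times $2^{t(1-\ip w{\alpha+\alpha'})}$. The operator $X_0-1$ multiplies this coefficient by $\ip w{\alpha+\alpha'}-1$. By the observation,
\[
\|X_0D_t-D_t\|\lesssim2^{-\sigma/m}.
\]

Let $J$ be the set of columns of the largest minor, and $Y_{t,J}$ the corresponding submatrix. The rows of $Y_{t,J}^{-1}Y_t$ define a basis $(p_\beta)_{\beta\in J}$ of $\mathcal F$, written in the coordinates $u$. The coefficient of $u^\alpha$ in $p_\beta$ is a constant times $2^{t\ip w{\beta-\alpha}}$, and it has modulus at most $1$ by Cramer's rule. By the observation,
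\[
\|X_0p_\beta-\ip w\beta p_\beta\|\lesssim2^{-\sigma/m}.
\]
Each $P_i(z^*+Zu)$ is a combination of the $p_\beta$. The weights are its coefficients at the monomials in $J$, so they are moderate. Substituting $u=Z^{-1}(z-z^*)$ increases norms by a factor of at most $\Lambda$, and the lemma follows.
\end{proof}

Step 2 need not recover $X_0$, because the equation may have many approximate symmetries. However, all of them nearly fix the solution.

\begin{proposition}\label{prop:jump}
There is a constant $C_2$ such that, if $c$ is accepted at level $t$ and $\sigma=\dist(t,\mathcal T)\ge C_2n\log n$, then Step 2 produces a candidate $c'$ with $D(c',x^*)\le2^{-t-\sigma/(2md)}$.
\end{proposition}

\begin{proof}
Take $\theta=2^{-2^j}$ with $\sigma/(2m)<2^j\le\sigma/m$, and let $X(z)=Wz+b$ be the minimizer. Comparison with $X_0$ gives $\|X\|\le\Lambda$ and $\mathcal E(X)\le\Lambda\theta$. In particular, there is a matrix $W_1$ with $\|W_1\|\le\Lambda$ and $\|XP-W_1P\|\le\Lambda\theta$.

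Let $z(\cdot)$ solve $\dot z=X(z)$, $z(0)=z^*$. Then $z(s)-z^*=\int_0^se^{rW}X(z^*)\,dr$. Choose $h=1/\Lambda$ so small that $h\|W_1\|\le1$, that $\|z(s)-z^*\|\le1$ on $[0,h]$, and that $\|z(h)-z^*\|\ge h\|X(z^*)\|/2$. Since $P(z^*)=0$, Gronwall's lemma gives $\|P(z(h))\|\le\Lambda\theta$. The components of $F$ are moderate elements of $\mathcal F$, so also $\|F(z(h))\|\le\Lambda\theta$. Lemma~\ref{lem:res}(ii) now yields
\[
\|X(z^*)\|\le\Lambda\theta^{1/d}.
\]

For a unit vector $v$, evaluate $X\hat D-\hat D$ at $(z^*+v,z^*)$. By \eqref{growth},
\[
1\lesssim\hat D(z^*+v,z^*)\lesssim\|X(z^*+v)\|+\|X(z^*)\|+\Lambda\theta\le\|Wv\|+\Lambda\theta^{1/d}.
\]
If $C_2$ is large, it follows that $W$ is invertible and $W^{-1}$ is moderate. The zero $z'$ of $X$ then satisfies $\|z'-z^*\|\le\Lambda\theta^{1/d}\le1$. Hence
\[
\hat D(z',z^*)\le\Lambda\theta^{2/d}\le\Lambda2^{-\sigma/(md)}\le2^{-\sigma/(2md)}.\qedhere
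\]
\end{proof}

\begin{theorem}\label{thm:eq}
For an $\Omega$-regular map $B$, Algorithm~\ref{alg:eq} is efficient and returns a point within distance $1/\Omega$ of the zero of $B$.
\end{theorem}

\begin{proof}
The current point is always accepted at the current level, so $\|z^*\|\le R$. By \eqref{accept}, a candidate with $D(c',x^*)\le2^{-t-j}$, for an integer $j\ge0$, is kept in Step 3 and receives $t'\ge\min\{T,t+j\}$.

In Step 1 we have $z_{k+1}=z_k-\lambda\hat By_k$. This gives the identity underlying Tseng's method \cite{Tse}:
\[
\|z_{k+1}-z^*\|^2=\|z_k-z^*\|^2-2\lambda\hat D(y_k,z^*)-\|z_k-y_k\|^2+\lambda^2\|Nz_k-Ny_k\|^2 .
\]
If $\|z_k-z^*\|\le R$, then $\|y_k-z^*\|\le2R$, so the last two terms have non-positive sum. By induction and summation, $\hat D(y_k,z^*)\le1/2$ for some $k<LR^2$. So every round raises $t$ by at least $1$.

Assign each round to the point of $\mathcal T$ nearest to $t$. Each point receives $O(n\log n)$ rounds with $\sigma<C_2n\log n$. By Proposition~\ref{prop:jump}, it receives $O(1)$ further rounds for each dyadic range of $\sigma$. Thus there are $O(n^3(n\log n+\nu))$ rounds. Each round consists of linear algebra and polynomially many frame computations. At the end, $\|c-x^*\|^2\le\Omega D(c,x^*)\le\Omega^{-2}$.
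\end{proof}

\section{Reduction of bilevel equilibrium problem to linear programming}\label{sec:red}

We first solve complementarity problems, using LP tests to handle the constraints. We then choose the penalty parameters.

\subsection{Solution of the complementarity problem}

Let $B$ be $\Omega$-regular, and let $x^*$ now denote the unique solution of
\begin{equation}\label{ncp}
x^*\ge0,\qquad s^*:=Bx^*\ge0,\qquad\ip{x^*}{s^*}=0 .
\end{equation}
Again $\|x^*\|\le\Omega^2$, so all entries of $x^*$ and $s^*$ are at most $U=\Omega^C$.

A vector $\zeta\in\Z^{2n}$ is \emph{valid} if $x_i^*\le2^{\zeta_i}$ and $s_i^*\le2^{\zeta_{n+i}}$ for $i=1,\dots,n$. It has \emph{level $t$} if $\zeta_i+\zeta_{n+i}=-t$ for all $i$, and \emph{level at least $t$} if $\zeta_i+\zeta_{n+i}\le-t$ for all $i$.

\begin{lemma}\label{lem:lp}
Let $\tau_0$ be a power of two, and let $c$, $\tau_0$ and $1/\tau_0$ be in range. One can efficiently compute a valid $\zeta$ with $2^{\zeta_i+\zeta_{n+i}}\lesssim D(c,x^*)+\tau_0$ for all $i$.
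\end{lemma}

\begin{proof}
Take a frame at $(c,\tau)$. For $(x,s)\in\R^{2n}$ define the affine functions
\[
z=E^{-1}(x-c),\qquad e=\tau^{-1}E^Ts-q-Mz,\qquad \ell=\ip cs+\ip{x-c}{Bc}.
\]
Since $M$ is skew, $\ip xs=\ell+\tau\ip ze$. Consider the polytope
\[
\mathcal P_\rho=\{(x,s)\in[0,U]^{2n}:\ \|z\|_\infty\le\rho,\ \|e\|_\infty\le\rho,\ \ell\le n\rho^2\tau\}.
\]
On $\mathcal P_\rho$ we have $\ip xs\le2n\rho^2\tau$. For the pair $(x^*,s^*)$ we have $z=z^*$ and $e=Nz^*$, so this pair lies in $\mathcal P_\rho$ whenever $\|z^*\|,\|Nz^*\|\le\rho$. By \eqref{growth}, we can fix $\rho_1=n^C$ such that $D(c,x^*)\le\tau$ implies $\mathcal P_{\rho_1}\ne\emptyset$.

Conversely, let $(x,s)\in\mathcal P_{\rho_1}$. By \eqref{ncp},
\[
\hat D(z^*,z)+\ip{z-z^*}{e-Nz}=\tau^{-1}\ip{x-x^*}{s-s^*}\le\tau^{-1}\ip xs\lesssim1 .
\]
Thus $\hat D(z^*,z)\lesssim1+\|z-z^*\|$, and \eqref{growth} shows that $z^*$ is moderate. So we can fix $\rho_2=n^C$ such that $\mathcal P_{\rho_1}\ne\emptyset$ implies $(x^*,s^*)\in\mathcal P_{\rho_2}$.

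By bisection on the exponent, find a power of two $\tau\ge\tau_0$ for which $\mathcal P_{\rho_1}\neq\emptyset$, and such that either $\tau=\tau_0$ or the corresponding polytope for $\tau/2$ is empty. Then $\tau\le\max\{\tau_0,2D(c,x^*)\}$.

For $j=1,\dots,2n$, let $\zeta_j$ be the least integer with $2^{\zeta_j}\ge\tau_0/U$ such that the $j$th coordinate is less than $2^{\zeta_j}$ throughout $\mathcal P_{\rho_2}$. It is found by bisection with LP tests, and $\zeta$ is valid. If $2^{\zeta_i}$ or $2^{\zeta_{n+i}}$ equals $\tau_0/U$, their product is at most $2\tau_0$. Otherwise $\mathcal P_{\rho_2}$ contains a point with $x_i\ge2^{\zeta_i-1}$ and a point with $s_i\ge2^{\zeta_{n+i}-1}$. At their midpoint, $2^{\zeta_i+\zeta_{n+i}-4}\le\ip xs\lesssim\tau$.
\end{proof}

The next lemma allows us to try a guess for $\zeta$ without risk.

\begin{lemma}\label{lem:imp}
Let $\zeta\in\Z^{2n}$ have level $t$ and entries of modulus $O(\log\Omega)$. One can efficiently compute a valid vector $\Imp(\zeta)$ and a point $c$. If $\zeta$ is valid, then $\Imp(\zeta)$ has level at least $t+1$, and $D(c,x^*)\le n2^{-t}$.
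\end{lemma}

\begin{proof}
Let $\Xi=\operatorname{diag}(2^{\zeta_1},\dots,2^{\zeta_n})$ and $\tilde By=2^t\Xi B(\Xi y)$. Put $y^*=\Xi^{-1}x^*$ and $p^*=y^*+\tilde By^*$. By \eqref{ncp}, $p^*=|y^*-\tilde By^*|$, where the modulus is taken in each coordinate. If $\zeta$ is valid, then $\|p^*\|^2\le n$.

Run the Peaceman--Rachford iteration \cite{LM}, which here reads
\[
p_0=0,\qquad y_k=(I+\tilde B)^{-1}p_k,\qquad p_{k+1}=|2y_k-p_k|,\qquad0\le k<J .
\]
Here $J$ is a power of two of size $n^C$. Since $2y_k-p_k=y_k-\tilde By_k$,
\[
\|p_{k+1}-p^*\|^2\le\|p_k-p^*\|^2-2^{t+2}D(\Xi y_k,x^*).
\]
So all iterates are in range, whether or not $\zeta$ is valid. If it is valid, then $\sum_kD(\Xi y_k,x^*)\le n2^{-t-2}$.

Theorem~\ref{thm:eq}, applied with a fixed power of $\Omega$, evaluates each resolvent with error $\Omega^{-C}$ for any fixed $C$. The maps $p_k\mapsto y_k$ and $p_k\mapsto p_{k+1}$ are nonexpansive, so the errors accumulate at most linearly. We may therefore assume that, for valid $\zeta$, the computed points satisfy $\sum_kD(\Xi y_k,x^*)\le n2^{-t}$.

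Let $c=\Xi y_0$. Apply Lemma~\ref{lem:lp} to every $\Xi y_k$ with $\tau_0=2^{-t}/J$, and let $\Imp(\zeta)$ be the coordinatewise minimum of the results. It is always valid. If $\zeta$ is valid, one of the results has all its products $\lesssim2^{-t}/J$. For large $J$, these products are at most $2^{-t-1}$.
\end{proof}

Suppose that $\zeta$ is valid of level $t$, and that $\zeta'$ is valid of level at least $t'>t$. Then there is an integer vector of level exactly $t'$ between $\min\{\zeta,\zeta'\}$ and $\zeta$, and it is valid. We call the passage from $\zeta$ to such a vector a \emph{descent to level $t'$ by means of $\zeta'$}.

\begin{algorithm}[ht]
\caption{Extrapolation of bounds for \eqref{ncp}}\label{alg:ncp}
\textbf{Initialization}: Take $k=0$ and $\zeta^0=(\log U,\dots,\log U)$, of level $t_0=-2\log U$.

\textbf{Step 1}: If $k\ge1$ and $\zeta'=\Imp(3\zeta^k-2\zeta^{k-1})$ has level at least $3t_k-2t_{k-1}$, descend from $\zeta^k$ to that level by means of $\zeta'$. Otherwise descend to level $t_k+1$ by means of $\Imp(\zeta^k)$. Call the result $\zeta^{k+1}$ and its level $t_{k+1}$.

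\textbf{Step 2}: Increase $k$ by one. If $t_k\ge4\log\Omega$, return the point $c$ of Lemma~\ref{lem:imp} for $\zeta^k$. Otherwise go to Step 1.
\end{algorithm}

\begin{theorem}\label{thm:ncp}
For an $\Omega$-regular map $B$, Algorithm~\ref{alg:ncp} returns a point within distance $1/\Omega$ of the solution of \eqref{ncp}. It uses $(n+\log\log\Omega)^{O(1)}$ operations, including LP tests.
\end{theorem}

\begin{proof}
The vectors $\zeta^k$ are valid and nonincreasing. All levels are $O(\log\Omega)$ in modulus, and hence so are all entries. The output satisfies $\|c-x^*\|^2\le\Omega\cdot n\Omega^{-4}\le\Omega^{-2}$. It remains to count the rounds.

Call a round $k\ge1$ a \emph{failure} if it takes the second alternative in Step 1. Any other round $k\ge1$ doubles the increment of the level. So there are $O(\nu)$ rounds between consecutive failures, before the first one, and after the last one.

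At a failure, the guess $3\zeta^k-2\zeta^{k-1}$ is not valid, by Lemma~\ref{lem:imp}. Choose a coordinate $j$ at which validity fails. The $j$th coordinate of $(x^*,s^*)$ is then positive; let $\zeta_j^*$ be its logarithm. Put $r_k=\zeta_j^k-\zeta_j^*\ge0$ and $\delta=r_{k-1}-r_k\in\Z$. The failure means that $r_k<2\delta$. Therefore
\[
r_k<\tfrac23r_{k-1}\qquad\text{and}\qquad1\le\delta\le r_{k-1}<3\delta=O(\log\Omega).
\]
Since $(r_k)$ is nonincreasing, each coordinate is chosen $O(\nu)$ times. There are thus $O(n\nu^2)$ rounds in total.
\end{proof}

\subsection{Choice of the penalty parameters}

We return to \eqref{bep}, where $A$ and $B$ are merely monotone.

\begin{theorem}\label{thm:upper}
For every fixed $d$, the problem $\BEP_d$ can be solved in polynomial time with an oracle for \SLP.
\end{theorem}

\begin{proof}
After a rational translation, $K=\{x\ge0:Gx\le h\}$, and we seek the projection $\bar x$ of a rational point $a$ onto $S$. For $\eps_1,\eps_2,\eps_3\in(0,1)$, put
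\[
A_1x=Ax+\eps_1(x-a),\qquad B_2=B+\eps_2A_1,\qquad B_3(x,\mu)=(B_2x+G^T\mu,\ h-Gx+\eps_3\mu).
\]
These maps are strongly monotone. Let $x^1$ solve the variational inequality for $A_1$ on $S_f$. Let $x^2$ solve the variational inequality for $B_2$ on $K$. Let $(x^3,\mu^3)$ solve \eqref{ncp} for $B_3$.

We recall the viscosity argument (compare \cite{CCR}). Fix $\eps_1$. By monotonicity of $B$, we have $\ip{A_1x^2}{y-x^2}\ge0$ for all $y\in S_f$. As $\eps_2\to0$, every cluster point of $x^2$ lies in $S_f$, and so it equals $x^1$. Thus $x^2\to x^1$. The same argument on $S_f$ gives $x^1\to\bar x$ as $\eps_1\to0$.

Next fix $\eps_1$ and $\eps_2$. Since $K$ is a polyhedron, $x^2$ has a Lagrange multiplier $\mu^2$ for the constraints $Gx\le h$. Comparing the two complementarity systems gives
\[
\eps_1\eps_2\|x^3-x^2\|^2\le\eps_3\ip{\mu^3}{\mu^2-\mu^3}\le\eps_3\|\mu^2\|^2/4 .
\]
So $x^3\to x^2$ as $\eps_3\to0$.

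Each of the conditions
\[
\|x^1-\bar x\|<\eps/5,\qquad\|x^2-x^1\|<\eps/5,\qquad\|x^3-x^2\|<\eps/5
\]
is expressed by a formula with a fixed number of quantified vectors. Apply Lemma~\ref{lem:qe} to them in turn, with free variable $\eps_1$, then $\eps_2$, then $\eps_3$, treating the parameters already chosen as coefficients. All three conditions hold for $\eps_i=2^{-2^{\nu_i}}$, where $\nu_1,\nu_2,\nu_3$ are suitable fixed polynomials in the input length.

Then $B_3$ is $\Omega$-regular for some $\Omega\ge5/\eps$ with $\log\log\Omega$ polynomial in the input length. Theorem~\ref{thm:ncp} gives a point within $\eps/5$ of $x^3$ in polynomially many operations. Bisection in each coordinate converts it to a point written in binary, with a further error of at most $\eps/5$. The simulation in Section~\ref{sec:prelim} completes the proof.
\end{proof}

\section{Application to bilinear saddle point problem}\label{sec:app}

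We now show that the oracle in Theorem~\ref{thm:upper} is necessary. The upper level will be the simplest bilinear saddle function, $\Gamma(u,v)=uv$. In the variables $(w,x,u,v)$, where $u$ and $v$ are scalars, its operator is
\begin{equation}\label{rot}
A(w,x,u,v)=(0,0,v,-u).
\end{equation}

\begin{proposition}\label{prop:hard}
From an instance of \SLP\ one can construct in polynomial time a box $K$ and a monotone cubic map $B$ with the following property. Problem \eqref{bep} with the operator \eqref{rot} has a unique solution. Its last coordinate is $1$ if the instance is feasible, and $-1$ otherwise.
\end{proposition}

\begin{proof}
Let the program have length $L_0$, and put
\[
M=\begin{pmatrix}0&G^T\\-G&0\end{pmatrix},\qquad b=\begin{pmatrix}0\\h\end{pmatrix}.
\]
If the instance is feasible, a feasible point followed by zeros gives $\hat y\ge0$ with
\begin{equation}\label{yes}
M\hat y+b\ge0,\qquad\ip{\hat y}{M\hat y+b}=0 .
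\end{equation}
If it is infeasible, Farkas' lemma gives $\hat y\ge0$ with
\begin{equation}\label{no}
M\hat y\ge0,\qquad\ip b{\hat y}=-1 .
\end{equation}
We have $|I_\ell|\le2^{2^\ell}$. Taking basic solutions and using Cramer's rule, we may assume in both cases that $\|\hat y\|\le\Theta:=2^{2^\nu}$, where $\nu$ is a fixed polynomial in the input length. Pad the program to length $L=L_0+\nu+3$.

\emph{Construction.} Introduce variables $w=(w_{\ell,i})_{0\le i\le\ell\le L}$ and a quadratic map $p$. Set $p_{0,0}=1$ and $p_{\ell,i}=w_{\ell-1,0}\,w_{\ell-1,i}$ for $i<\ell$, and for $\ell\ge1$ set
\[
p_{\ell,\ell}=\begin{cases}w_{\ell-1,j}\,w_{\ell-1,k},&\text{if the instruction is }I_\ell=I_jI_k,\\
w_{\ell-1,0}(w_{\ell-1,j}\pm w_{\ell-1,k}),&\text{if the instruction is }I_\ell=I_j\pm I_k.\end{cases}
\]
If $w=\theta p(w)$ for a number $\theta$, then by induction
\begin{equation}\label{circuit}
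w_{\ell,i}=\kappa_\ell I_i,\qquad\text{where }\kappa_0=\theta\text{ and }\kappa_\ell=\theta\kappa_{\ell-1}^2 .
\end{equation}
Define $M(w)$ and $b(w)$ by replacing each entry $I_i$ of $G$ and $h$ by $w_{L_0,i}$. They are linear in $w$, and $M(w)$ is skew. Write $\xi=w_{L,0}$. For a small $\eta>0$, let
\[
B(w,x,u,v)=\begin{pmatrix}4\big[(1+\|w\|^2)w-\eta\,p(w)\big]\\[2pt]
(\xi^2+\|x\|^2)x+\eta\big[M(w)x+\xi^2b(w)\big]\\[2pt]
u-\eta(\xi^2-\|x\|^2)\\0\end{pmatrix}.
\]
The box $K$ confines the coordinates of $x$ to $[0,1]$, and all other coordinates to $[-1,1]$. Let $n$ be the total number of variables.

\emph{Monotonicity.} For a direction $(\dot w,\dot x,\dot u,\dot v)$, put
\[
\alpha_1=\sqrt{1+\|w\|^2}\,\|\dot w\|,\qquad\alpha_2=\sqrt{\xi^2+\|x\|^2}\,\|\dot x\|,\qquad\alpha_3=|\dot u| .
\]
In the quadratic form of the Jacobian, the terms without $\eta$ sum to at least
\[
4\alpha_1^2+\alpha_2^2+2\xi\dot\xi\ip x{\dot x}+\alpha_3^2\ \ge\ 4\alpha_1^2+\alpha_2^2-2\alpha_1\alpha_2+\alpha_3^2\ \ge\ \tfrac12\textstyle\sum_i\alpha_i^2 .
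\]
Since $\ip{M(w)\dot x}{\dot x}=0$, the remaining terms are $\eta$ times constant multiples of
\[
\ip{p'(w)\dot w}{\dot w},\quad\ip{M(\dot w)x}{\dot x},\quad\xi\dot\xi\ip{b(w)}{\dot x},\quad\xi^2\ip{b(\dot w)}{\dot x},\quad\xi\dot\xi\dot u,\quad\ip x{\dot x}\dot u .
\]
Each of these has modulus $\lesssim\alpha_i\alpha_j$ for some $i,j$. Choose $\eta=n^{-C}<1/(16n)$ so that the whole form is at least $\frac14\sum_i\alpha_i^2$. Then $B$ is monotone on $\R^n$. Along a non-trivial segment in the variables $(w,x,u)$, this lower bound vanishes at one point at most. So the first three blocks form a strictly monotone map of $(w,x,u)$.

\emph{The lower level.} The first block depends only on $w$. It is strongly monotone with modulus $1/4$ and has norm $4\eta$ at $0$. So it has a zero $w^*$ with $\|w^*\|\le16\eta<1$. This point satisfies \eqref{circuit} with $\theta=\eta/(1+\|w^*\|^2)$. From now on let $\kappa=\kappa_{L_0}$ and $\xi=\kappa_L$. Then $M(w^*)=\kappa M$, $b(w^*)=\kappa b$, $0<\kappa\le\eta$, and
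\begin{equation}\label{xi}
0<\xi\le\kappa^{2^{\nu+3}}<\frac{\eta\kappa}{2\Theta}.
\end{equation}
For $w=w^*$, the second block is strongly monotone in $x$. Let $x^*$ solve its complementarity problem. Taking the scalar product with $x^*$ gives $\|x^*\|\le\eta\|b(w^*)\|<1$. Finally, put $u^*=\eta(\xi^2-\|x^*\|^2)\in(-1,1)$. By strict monotonicity,
\[
S_f=\{(w^*,x^*,u^*)\}\times[-1,1].
\]

\emph{The sign of $u^*$.} With $y=x^*/\xi^2$ and $\rho=(\xi^2+\|x^*\|^2)/(\eta\kappa)$, we have
\[
y\ge0,\qquad\rho y+My+b\ge0,\qquad\ip y{\rho y+My+b}=0 .
\]
In the feasible case, comparison with \eqref{yes} gives $\rho\ip y{y-\hat y}\le0$. Hence $\|x^*\|\le\xi^2\Theta<\xi$, and $u^*>0$. In the infeasible case, \eqref{no} gives
\[
0\le\ip{\hat y}{\rho y+My+b}\le\rho\,\Theta\|y\|-1 .
\]
If $\|x^*\|\le\xi$, then $\rho\,\Theta\|y\|\le2\xi\Theta/(\eta\kappa)<1$ by \eqref{xi}, a contradiction. Hence $u^*<0$.

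\emph{The upper level.} On $S_f$, condition \eqref{bep} reads $u^*(v-v')\ge0$ for all $v'\in[-1,1]$. Its only solution is $v=\operatorname{sign}u^*$.
\end{proof}

Theorem~\ref{thm:upper} and Proposition~\ref{prop:hard} together give the main result.

\begin{theorem}\label{thm:main}
For every fixed $d\ge3$, the problems $\BEP_d$ and \SLP\ are equivalent under polynomial-time Turing reductions. This remains true if $K$ is a box, $B$ is cubic, the upper level is the saddle function $uv$, the solution is unique, and $\eps=1/2$.
\end{theorem}

\begin{corollary}\label{cor}
Let $d\ge3$ be fixed.
\begin{enumerate}
\item[(i)] If $\BEP_d$ can be solved in polynomial time, then so can \Pos\ and mean payoff games.
\item[(ii)] $\BEP_d$ can be solved in polynomial time with an oracle in $\mathrm{NP}^{\Pos}\cap\mathrm{coNP}^{\Pos}$.
\item[(iii)] Suppose that linear feasibility can be decided with a number of arithmetic operations and comparisons that is polynomial in the numbers of variables and constraints, using only rational constants. Then $\BEP_d$ is polynomial-time equivalent to \Pos.
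\end{enumerate}
\end{corollary}

\begin{proof}
For (i), note that $I_L>0$ if and only if $0\le y\le I_L-1$ is solvable. Mean payoff games are treated in Example~\ref{ex:mpg}. For (ii), guess the support of a basic solution of the system, with slack variables, or of its Farkas alternative. Check the guess by Gaussian elimination, using \Pos\ for the comparisons. For (iii), the assumed algorithm can be simulated with an oracle for \Pos, as in Section~\ref{sec:prelim}.
\end{proof}

\begin{remark}
The restriction $d\ge3$ is natural. If $d\le2$, then $H$ is affine and positive semidefinite, hence constant, and \eqref{second} shows that the operators are affine. In that classical case, $S_f$ and $S$ are rational polyhedra that can be found in polynomial time by convex quadratic programming \cite{CPS,KTK}. The exponent of the running time in Theorem~\ref{thm:upper} depends on $d$, and we make no claim when $d$ is part of the input.
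\end{remark}

The first example recalls why games are covered. The second shows that the doubly exponential penalty in the proof of Theorem~\ref{thm:upper} is really needed.

\begin{example}\label{ex:mpg}
Deciding the winner of a mean payoff game is polynomial-time equivalent to deciding a system of inequalities $z_i\le\max\{z_j,z_k\}+c$ in $r$ unknowns, with integers $c$ written in binary \cite{MSS,BNR}. In the manner of \cite{Sch,ABGJ}, put $\vartheta=2^{r+1}$ and consider
\[
y_i\le\vartheta^{c}(y_j+y_k),\qquad y_1,\dots,y_r\ge1 .
\]
By repeated squaring and clearing denominators, this is an instance of \SLP. A solution $z$, shifted to be non-negative, gives the solution $y_i=\vartheta^{z_i}$.

Conversely, given $y$, the numbers $z_i=\log_\vartheta y_i$ satisfy the original system with every $c$ increased by $1/(r+1)$. In each inequality, keep an index at which the maximum is attained. In the resulting system of difference constraints, with the original integers $c$, every simple cycle has weight greater than $-1$. So there is no negative cycle, and the original system is solvable.
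\end{example}

\begin{example}
Take a feasible instance in Proposition~\ref{prop:hard}, so that $0<u^*\le\xi^2\le2^{-2^L}$. For $0<\beta\le1/u^*$, the equilibrium of the penalized bifunction $\beta f+g$ on $K$ is $(w^*,x^*,0,\beta u^*)$, as substitution shows. The solution of \eqref{bep} has last coordinate $1$. Hence the penalized equilibrium stays at distance at least $1/2$ from $S$ for all $\beta\le2^{2^L-1}$.
\end{example}

\end{document}
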